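\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\supp}{supp}

\title{Delay-Coordinate Invariant Measures for Dynamical System Identification: A Proof by One Cubic Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the two identifiability theorems for delay-coordinate invariant measures in arXiv:2502.05204. For two given systems and almost every choice of observables, these theorems deduce topological conjugacy from the agreement of one delay-coordinate measure, and equality of the dynamics from the agreement of several such measures and an initial orbit segment. While the existing proofs rest on the fractal Takens and Whitney theorems, we use no embedding theory. We compare a single third-order moment, which is a cubic form in the observable. Either the two cubic forms are identical, in which case two bump functions show that the systems coincide, or they agree at no more than three points of each line in a suitable direction. The argument also strengthens both theorems. One scalar observable and two delay coordinates force equality of the invariant measures and of the dynamics on their support, with no hypothesis on dimension, periodic points, invertibility, or initial conditions.
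\end{abstract}

\section{Introduction}

Long-time statistics are often the most reliable information that measurements of a chaotic system provide, which makes it attractive to calibrate models by matching invariant measures. However, an invariant measure does not determine the map that preserves it. Every rotation of a torus, for example, preserves Lebesgue measure.

Botvinick-Greenhouse \cite{BG} addresses this difficulty by comparing invariant measures in \textit{time-delay coordinates}; see also the joint work with Martin and Yang \cite{BMY}. There are two main results, both concerning a given pair of diffeomorphisms $T$ and $S$, an integer $m$ exceeding twice the dimension of the supports of their invariant measures, and almost every choice of observables. First, if one $(m+1)$-dimensional delay-coordinate measure is the same for $T$ and $S$, then the maps are topologically conjugate on the supports \cite[Theorem~5.1]{BG}. Second, if the maps share an invariant measure, $m$ delay-coordinate measures, and a suitable orbit segment, then they are equal on the support \cite[Theorem~5.2]{BG}.

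The existing proofs reconstruct the \textit{states} of the system. The fractal Takens theorem embeds each support in $\mathbb{R}^m$, and the conjugacy is assembled from the two embeddings. The second result further uses the fractal Whitney embedding theorem, the Whitney extension theorem, lemmas on products and intersections of prevalent sets, and an argument along an equidistributed orbit.

In contrast, we study how one \textit{moment} depends on the observable. If $T$ preserves $\mu$ and $S$ preserves $\nu$, then agreement of their delay-coordinate measures for an observable $y$ gives
\begin{equation}\label{eq:intro}
\int y^2\,(y\circ T)\,d\mu=\int y^2\,(y\circ S)\,d\nu .
\end{equation}
This is a cubic equation in $y$, so it holds either for every $y$ or for almost no $y$. If it holds for every $y$, two choices of test function show that $\mu=\nu$ and that $T=S$ on $\supp(\mu)$. Both main results of \cite{BG} follow, with weaker hypotheses and, for the first, a stronger conclusion.

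Section~\ref{sec:background} fixes the setting and reviews earlier work. In Section~\ref{sec:main} we state our results and discuss their scope, and we conclude in Section~\ref{sec:conclusions}. The complete proofs occupy Appendix~\ref{app:proofs}. They use no result from the cited literature.

\section{Background}\label{sec:background}

\subsection{Invariant Measures in Time-Delay Coordinates}

Throughout, $U\subseteq\mathbb{R}^n$ is open, and $F\#\mu$ denotes the pushforward $B\mapsto\mu(F^{-1}(B))$ of a measure $\mu$ under a map $F$. A point lies in $\supp(\mu)$ when each of its neighborhoods has positive measure. By a \textit{system} $(T,\mu)$ we mean a continuous map $T:U\to U$ and a Borel probability measure $\mu$, compactly supported in $U$, with $T\#\mu=\mu$.

\begin{definition}[Delay-coordinate invariant measure]
For a system $(T,\mu)$, an observable $y\in C^1(U,\mathbb{R})$, and an integer $\ell\geq1$, we set
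\begin{equation}\label{eq:delay}
\Psi^{(\ell)}_{(y,T)}:=(y,\,y\circ T,\dots,y\circ T^{\ell-1}),\qquad
\hat\mu^{(\ell)}_{(y,T)}:=\Psi^{(\ell)}_{(y,T)}\#\mu .
\end{equation}
\end{definition}

In \cite{BG} this terminology is introduced for injective delay maps. The pushforward makes sense for every $y$, and we use it without that restriction.

We also record the standing hypotheses of \cite[Section~5.1]{BG}. They serve only to restate the theorems proved there, and our proofs use nothing from them except that $m\geq 1$.

\begin{assumption}\label{ass:source}
The systems $(T,\mu)$ and $(S,\nu)$ and the integer $m$ satisfy the following.
\begin{itemize}
\item (\textit{Smoothness}): $T$ and $S$ are diffeomorphisms of $U$.
\item (\textit{Dimension}): $m$ exceeds twice the box-counting dimension of each of $\supp(\mu)$ and $\supp(\nu)$.
\item (\textit{Periodic points}): For each system and each $p\leq m$, the $p$-periodic points in the support form a set of box-counting dimension less than $p/2$, and at these points the derivative of the $p$-th iterate has distinct eigenvalues.
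\end{itemize}
\end{assumption}

\subsection{Prevalence}

We give $C^1(U,\mathbb{R}^k)$ its usual topology, that of uniform convergence of functions and their first derivatives on compact sets. The words ``almost every'' refer to the following notion from \cite{HSY,SYC}, exactly as in \cite[Definition~A.2]{BG}.

\begin{definition}[Prevalence]\label{def:prevalence}
A Borel set $\mathcal{G}\subseteq C^1(U,\mathbb{R}^k)$ is \textit{prevalent} if some finite-dimensional subspace $E$, called a \textit{probe space}, has the following property: for every $Y\in C^1(U,\mathbb{R}^k)$, the set $\{Z\in E: Y+Z\notin\mathcal{G}\}$ is Lebesgue-null in $E$. A statement holds for \textit{almost every} $Y$ if it holds on a prevalent set.
\end{definition}

\subsection{Related Work}

The theorems we reprove are due to Botvinick-Greenhouse, Martin, and Yang \cite{BMY,BG}, whose proofs build on the embedding theory of Takens \cite{Takens} and of Sauer, Yorke, and Casdagli \cite{SYC}. The September 2025 revision of \cite{BMY} still proceeds through the embedding theorems, and we know of no earlier proof that avoids them. Embedding theory also underlies the recent results of \cite{BY} on recovering a map from finitely many pushforward densities.

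The ingredients of our argument are familiar. The moment in \eqref{eq:intro} is a bicovariance of the observed time series, a statistic which Ramsey and Rothman \cite{RR} use to test for time irreversibility. One-dimensional probes go back to Hunt, Sauer, and Yorke \cite{HSY}, who use one to show that almost every integrable function has nonzero integral. The principle that a nontrivial polynomial or analytic equation fails generically is well established in identifiability theory; see Sontag \cite{Sontag} and the zero-one law of Boull\'e, Halikias, Otto, and Townsend \cite{BHOT}. In a similar spirit, Wieck-Sosa and Shalizi \cite{WS} identify parametric models from random features of delay vectors. They assume that distinct models give distinct laws for these vectors, which is the property we establish for a given pair of systems and almost every observable. Our contribution is the observation that the single cubic form in \eqref{eq:intro} determines the system, and that this fact can replace the embedding theory in \cite{BMY,BG}.

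\section{A Moment-Based Approach to Unique Dynamical System Identification}\label{sec:main}

In Section~\ref{subsec:results} we introduce the cubic form and state our results, with the theorems of \cite{BG} as corollaries. Section~\ref{subsec:discussion} examines the quantifiers and the sharpness of the statements.

\subsection{The Cubic Discrepancy}\label{subsec:results}

Fix two systems $(T,\mu)$ and $(S,\nu)$ on $U$.

\begin{definition}[Cubic discrepancy]
For $y\in C^1(U,\mathbb{R})$, we define
\begin{equation}\label{eq:Q}
Q(y):=\int y^2\,(y\circ T)\,d\mu-\int y^2\,(y\circ S)\,d\nu .
\end{equation}
\end{definition}

For any $m\geq1$, the two terms in \eqref{eq:Q} are the integrals of the monomial $u_1^2u_2$ against the compactly supported measures $\hat\mu^{(m+1)}_{(y,T)}$ and $\hat\nu^{(m+1)}_{(y,S)}$ on $\mathbb{R}^{m+1}$. Hence
\begin{equation}\label{eq:moment}
\hat\mu^{(m+1)}_{(y,T)}=\hat\nu^{(m+1)}_{(y,S)}\quad\Longrightarrow\quad Q(y)=0 .
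\end{equation}
Our first result says that $Q$ detects any difference between the systems on their supports.

\begin{proposition}\label{prop:Q}
If $Q$ vanishes identically, then $\mu=\nu$ and $T=S$ on $\supp(\mu)$.
\end{proposition}

The proof, in Appendix~\ref{app:prop}, reads off one coefficient of $Q$ along each of two lines. Since a cubic polynomial has at most three roots, a single observable with $Q\neq0$ spans a probe space. This leads to our main result.

\begin{theorem}\label{thm:main}
Let $(T,\mu)$ and $(S,\nu)$ be systems on $U$, and let $m,k\geq1$. For almost every $Y=(y_1,\dots,y_k)\in C^1(U,\mathbb{R}^k)$,
\begin{equation}\label{eq:main}
\hat\mu^{(m+1)}_{(y_1,T)}=\hat\nu^{(m+1)}_{(y_1,S)}
\quad\Longrightarrow\quad
\mu=\nu\ \text{ and }\ T=S\text{ on }\supp(\mu).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. Only the first component of $Y$ enters \eqref{eq:main}. We allow general $k$ so that both theorems of \cite{BG} are special cases.

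\begin{corollary}[{\cite[Theorem~5.1]{BG}}]\label{cor:1}
Let Assumption~\ref{ass:source} hold. For almost every $y\in C^1(U,\mathbb{R})$, if $\hat\mu^{(m+1)}_{(y,T)}=\hat\nu^{(m+1)}_{(y,S)}$, then there is a topological conjugacy between $T|_{\supp(\mu)}$ and $S|_{\supp(\nu)}$.
\end{corollary}

\begin{corollary}[{\cite[Theorem~5.2]{BG}}]\label{cor:2}
Let Assumption~\ref{ass:source} hold with $\nu=\mu$. For almost every $(y_1,\dots,y_m)\in C^1(U,\mathbb{R}^m)$, we have $T=S$ on $\supp(\mu)$ whenever
\begin{enumerate}
\item some $x^*\in\supp(\mu)$, whose forward $T$-orbit is equidistributed with respect to $\mu$, satisfies $T^i(x^*)=S^i(x^*)$ for $1\leq i\leq m-1$, and
\item $\hat\mu^{(m+1)}_{(y_j,T)}=\hat\mu^{(m+1)}_{(y_j,S)}$ for each $j=1,\dots,m$.
\end{enumerate}
\end{corollary}

\subsection{Discussion}\label{subsec:discussion}

Theorem~\ref{thm:main} shows that the conjugacy in Corollary~\ref{cor:1} may be taken to be the identity. It also shows that Corollary~\ref{cor:2} needs neither the initial condition nor the last $m-1$ observables. Equality is possible here because both systems are measured through the \textit{same} observable. A conjugate system $h^{-1}\circ T\circ h$ does reproduce the delay-coordinate measure of $(y,T)$, but it does so through the observable $y\circ h$.

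\paragraph{Order of the quantifiers.}
As in \cite{BG}, the two systems are fixed first, and the prevalent set depends on both. In \cite[Appendix~A.6]{BG}, the set used for the conjugacy theorem consists of the observables whose two $m$-dimensional delay maps are injective on the supports. For distinct systems, ours is $\{Q\neq0\}$. The injectivity criterion remains useful when the observable is prescribed, since it can be checked on each system separately, and our proof makes no claim about injectivity.

The dependence on both systems cannot be removed from Corollary~\ref{cor:1}. Indeed, take $U=\mathbb{R}^2$, $T=\operatorname{diag}(1,2)$, and $\mu=\delta_0$. Almost every $y$ has $\nabla y(0)\neq0$, and the implicit function theorem then gives $b\neq0$ with $y(b)=y(0)$. Let $S$ be a linear map with eigenvalues $1$ and $2$ which fixes $b$, and let $\nu=(\delta_0+\delta_b)/2$. Assumption~\ref{ass:source} holds for every $m\geq 1$, and the two pushforwards \eqref{eq:delay} are the same point mass. However, the supports have different cardinalities, so there is no conjugacy.

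\paragraph{Sharpness.}
Theorem~\ref{thm:main} applies with two delay coordinates. One does not suffice, since $y\#\mu$ does not involve $T$. The degree three is also the least possible. If $T$ is a homeomorphism, then invariance gives
\[
\int y\circ T^{i}\,d\mu=\int y\circ T^{-i}\,d\mu,\qquad
\int (y\circ T^{i})(y\circ T^{j})\,d\mu=\int (y\circ T^{-i})(y\circ T^{-j})\,d\mu
\]
for all $i,j$. Thus moments of degree at most two never distinguish $T$ from $T^{-1}$, however many delays are used.

\section{Conclusions}\label{sec:conclusions}

We derived both identifiability theorems of \cite{BG} from one cubic moment of the delay-coordinate invariant measure. The proof is short because distinguishing two given systems requires only one nonzero number, whereas an embedding must separate every pair of states. For the same reason, the dimension of the support and the periodic points play no role. A natural next question is how many such moments are needed to identify a system stably within a parameterized family of models.

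\appendix
\section{Appendix: Full Proofs}\label{app:proofs}

For any $y,e\in C^1(U,\mathbb{R})$, expanding the products in \eqref{eq:Q} shows that $t\mapsto Q(y+te)$ is a polynomial of degree at most three whose $t^3$ coefficient is $Q(e)$. All integrals are finite, because the integrands are continuous and the measures have compact support.

\subsection{Proof of Proposition~\ref{prop:Q}}\label{app:prop}

\begin{proof}
Since $Q\equiv0$, all coefficients of these polynomials vanish. For $h\in C_c^\infty(U)$, the coefficient of $t$ in $Q(1+th)$ is
\[
\int(2h+h\circ T)\,d\mu-\int(2h+h\circ S)\,d\nu=3\int h\,d\mu-3\int h\,d\nu,
\]
by invariance. As $h$ is arbitrary, $\mu=\nu$. Writing $Dy:=y\circ T-y\circ S$, we now have $Q(y)=\int y^2\,Dy\,d\mu$.

Suppose that $T(x)\neq S(x)$ for some $x\in\supp(\mu)$. At least one of these two points differs from $x$, and by symmetry we may assume $T(x)\neq x$. Choose $g\in C_c^\infty(U)$ with $g(T(x))=1$ whose support contains neither $x$ nor $S(x)$. Then $Dg(x)=1$, so $x$ has an open neighborhood $V\subseteq U$ on which $g=0$ and $Dg>0$. Choose $f\in C_c^\infty(V)$ with $f(x)=1$. Since $fg=0$,
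\[
Q(g+tf)=\int (g^2+t^2f^2)(Dg+t\,Df)\,d\mu .
\]
The coefficient of $t^2$ is $\int f^2\,Dg\,d\mu$. Its integrand is continuous, nonnegative, and equal to $1$ at the point $x\in\supp(\mu)$. The coefficient is therefore positive, which is a contradiction.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and its Corollaries}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\mu=\nu$ and $T=S$ on $\supp(\mu)$, then \eqref{eq:main} holds for every $Y$. Otherwise, Proposition~\ref{prop:Q} provides $e\in C^1(U,\mathbb{R})$ with $Q(e)\neq0$. Set
\[
\mathcal{G}:=\{Y\in C^1(U,\mathbb{R}^k):Q(y_1)\neq0\}.
\]
This set is open, hence Borel, because $Q$ is continuous under uniform convergence on compact sets. For every $Y$, the polynomial $t\mapsto Q(y_1+te)$ has degree exactly three, so $Y+t(e,0,\dots,0)\in\mathcal{G}$ for all but at most three values of $t$. Thus $\mathcal{G}$ is prevalent, with the line spanned by $(e,0,\dots,0)$ as a probe space. For $Y\in\mathcal{G}$, the two delay-coordinate measures in \eqref{eq:main} differ by \eqref{eq:moment}, so the implication \eqref{eq:main} holds.
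\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:1} and~\ref{cor:2}]
Assumption~\ref{ass:source} gives $m\geq1$. For Corollary~\ref{cor:1}, apply Theorem~\ref{thm:main} with $k=1$ and take the identity of $\supp(\mu)=\supp(\nu)$ as the conjugacy. For Corollary~\ref{cor:2}, apply it with $k=m$ and $\nu=\mu$, and use the second condition with $j=1$.
\end{proof}

\end{document}
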